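\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Short Proofs of Atomic Optimality and Monotonicity\\ for Information Design in Non-atomic Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner sends private route recommendations to a fixed fraction of the agents in a non-atomic routing game with $n$ parallel routes and $s$ states. The link latency functions are non-negative, non-decreasing and continuously differentiable. Zhu and Savla showed that, when these functions are polynomials of degree at most $D$, some optimal obedient policy has at most $s\binom{D+n}{D+1}$ atoms. We give a self-contained proof, which consists of a dimension count and a single nearest point inequality used twice inside an induction. It does not invoke Tchakaloff's theorem, Carath\'eodory's theorem or a separation theorem. The same proof shows that $s+n^2$ atoms suffice, whether or not the latency functions are polynomial. We also give a short proof of their second theorem, that the optimal cost under diagonal atomic policies is continuous and non-increasing in the participating fraction, and we obtain an explicit modulus of continuity. Both results extend to general networks with one origin-destination pair.
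\end{abstract}

\section{Introduction}

A navigation service which observes the state of a road network can influence traffic through the routes it recommends. Its influence is limited in two ways. An agent follows a recommendation only if no other route is better in expectation, and some agents receive no recommendation at all. Minimizing expected total latency under these limitations is a problem of \emph{information design}~\cite{BM}.

For non-atomic agents, a \emph{private signaling policy} assigns to each state a probability distribution over a simplex of flows, so the problem is infinite dimensional. The main theorem of Zhu and Savla~\cite[Theorem 1]{ZS} makes it finite dimensional: for polynomial latency functions, one may restrict to \emph{atomic} policies with an explicit number of atoms. Their computational approach rests on this reduction. Their second theorem~\cite[Theorem 2]{ZS} describes how the optimal cost depends on the fraction of participating agents.

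The proof of the reduction in \cite{ZS} is an application of Tchakaloff's theorem~\cite{Tch}, in the form proved by Bayer and Teichmann~\cite{BT}. The work is done in \cite{BT}, in two stages. Supporting hyperplanes show that the mean of a random vector lies in the convex hull of its values, and Carath\'eodory's theorem then bounds the number of values needed. Richter's earlier and more general theorem~\cite{Ric} is also proved with supporting hyperplanes, by induction on the dimension; see \cite[Section 8.1]{Sch}. The closest work on games is that of Koessler, Scarsini and Tomala~\cite[Lemma 1]{KST}. They apply the Carath\'eodory--Fenchel theorem to the cost and constraint functions instead of to monomials, which gives $s(n^2+1)$ atoms for continuous costs and one fully participating population. A finite support reduction is also used in recent work on robust obedience~\cite{HF}.

The observation behind our proof is that the two stages need not be separate. We fix the number of atoms in advance, and take the atomic distribution whose mean is nearest to the target. If it misses, then the first order condition puts all its atoms in a hyperplane, and induction on the dimension frees one of them. The same condition, applied to the free atom, gives a contradiction. The device of freeing a vertex of a nearest simplex comes from B\'ar\'any's proof of the colorful Carath\'eodory theorem~\cite{Bar}; see also Wolfe's algorithm~\cite{Wol}. Here the induction hypothesis takes the place of Carath\'eodory's theorem, and taking an expectation replaces the hypothesis that the target lies in the convex hull.

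The paper makes three contributions. First, it proves \cite[Theorem 1]{ZS} from first principles, including the existence of an optimal policy, which the original proof assumes. Second, by counting constraints as in \cite{KST} but treating all states together, the same proof gives the bound $s+n^2$, which does not involve the degree. Third, it proves \cite[Theorem 2]{ZS} without parametric optimization or case analysis, and with a modulus of continuity. All results on the game are under Assumption~\ref{ass} below, which is the standing assumption of \cite{ZS}. We do not revisit the results of \cite{ZS} on semidefinite relaxations.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:results} states the two theorems and compares our proofs with earlier ones. Section~\ref{sec:extension} treats non-parallel networks, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix, whose first two parts give the main reduction.

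\textbf{Notations}: We write $[n]=\{1,\ldots,n\}$ and $\simplex(\lambda)=\{x\in\R^n_{\ge0}:\sum_i x_i=\lambda\}$. The standard basis vectors are $e_i$, and the Euclidean inner product and norm are $u\cdot v$ and $|u|$. For random vectors, $\ip{u}{v}=\E[u\cdot v]$ and $\|u\|^2=\ip{u}{u}$. A \emph{stochastic matrix} is a non-negative $n\times n$ matrix whose columns sum to one. The points in a convex combination need not be distinct.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

A unit volume of agents travels over $n$ parallel links. The state $\omega$ is drawn from a set $\Omega$ of size $s$ according to a prior $\mu_0$ with full support. In state $\omega$, link $i$ has latency $\ell_{\omega,i}(f_i)$ when it carries flow $f_i$.

\begin{assumption}
\label{ass}
Each $\ell_{\omega,i}$ is non-negative, non-decreasing and continuously differentiable on $[0,1]$.
\end{assumption}

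\subsection{Private Signaling Policies}

A fraction $\nu\in[0,1]$ of the agents participates. A policy $\pi$ consists of a Borel probability measure $\pi_\omega$ on $\simplex(\nu)$ for each state. The planner observes $\omega$, draws $x\sim\pi_\omega$, and recommends route $i$ to a volume $x_i$ of agents. A policy is thus the same as a joint distribution of $(\omega,x)$ with first marginal $\mu_0$, and we refer to it by the random vector $x$. The other agents induce a deterministic flow $y\in\simplex(1-\nu)$.

The total flow and the latency vector of the pair $(x,y)$ are
\[
f=x+y,\qquad c=\big(\ell_{\omega,i}(f_i)\big)_{i\in[n]}.
\]
The pair is \emph{feasible} if the recommendations are obedient and $y$ is a Bayes Nash flow:
\begin{equation}
\label{eq:feasible}
\E[x_i(c_i-c_j)]\le0,\qquad y_i\,\E[c_i-c_j]\le0,\qquad i,j\in[n].
\end{equation}
The information design problem of \cite{ZS} is
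\begin{equation}
\label{eq:design}
\min_{x,\,y}\ J(x,y):=\E[c\cdot f]\quad\text{s.t. \eqref{eq:feasible}}.
\end{equation}

\subsection{Rerouting}

Replacing $x$ by $Px$, for a stochastic matrix $P$, sends to route $j$ a fraction $P_{ji}$ of the agents who were recommended route $i$. The next statement is a form of the potential argument of Beckmann, McGuire and Winsten~\cite{BMW}; Bayesian versions appear in \cite{WAO,ZS}.

\begin{proposition}
\label{prop:reroute}
Let Assumption~\ref{ass} hold, and let $(x,y)$ be any pair.
\begin{enumerate}
\item[(i)] The pair is feasible if and only if $\ip{c}{f}\le\ip{c}{Px+Qy}$ for all stochastic matrices $P,Q$.
\item[(ii)] There are stochastic matrices $P,Q$ such that $(Px,Qy)$ is feasible, and its total flow $f'$ and latency vector $c'$ satisfy $\ip{c'}{f'}\le\ip{c'}{x+y}$.
\end{enumerate}
\end{proposition}

\begin{remark}
\label{rem:nonempty}
Applying (ii) to a constant $x$ shows that, for every $\nu$, there is a feasible pair with constant $x$. This is the only use of Proposition~\ref{prop:reroute} in the proof of Theorem~\ref{thm:atomic}.
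\end{remark}

\section{An Exact Finite Dimensional Formulation}
\label{sec:results}

\subsection{Atomic Policies}

A policy is \emph{$m$-atomic} if all the $\pi_\omega$ are supported on the same $m$ points $x^{(1)},\ldots,x^{(m)}\in\simplex(\nu)$. Consider
\begin{equation}
\label{eq:atomic}
\min_{x,\,y}\ J(x,y)\quad\text{s.t. \eqref{eq:feasible}, and the policy is $m$-atomic}.
\end{equation}
The variables are $y$, the atoms $x^{(k)}$, and their probabilities $\pi(k|\omega)$ in each state. For polynomial latency functions, \eqref{eq:atomic} is a polynomial optimization problem. Case (a) of the following result is \cite[Theorem 1]{ZS}.

\begin{theorem}
\label{thm:atomic}
Let Assumption~\ref{ass} hold, let $\nu\in[0,1]$, and suppose that either
\begin{enumerate}
\item[(a)] the latency functions are polynomials of degree at most $D$, and $m\ge s\binom{D+n}{D+1}$; or
\item[(b)] $m\ge s+n^2$.
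\end{enumerate}
Then, in every feasible pair, the policy can be replaced by an $m$-atomic one while keeping feasibility, the flow $y$ and the cost. Problems \eqref{eq:design} and \eqref{eq:atomic} are therefore equivalent: they have the same optimal value, and an $m$-atomic policy attains it.
\end{theorem}

The theorem follows by a dimension count from the compact case of the Richter--Tchakaloff theorem. That statement is classical; what we offer is its proof.

\begin{proposition}
\label{prop:mean}
If a random vector $Z$ takes values in a compact set $K\subset\R^d$, then $\E Z$ is a convex combination of $d+1$ points of $K$.
\end{proposition}

\begin{remark}
The shortest earlier route to Proposition~\ref{prop:mean} that we know has three steps. One proves Carath\'eodory's theorem, by moving weights along an affine dependence until one of them vanishes. One deduces that the convex hull of $K$ is compact. One then shows that the hull contains $\E Z$, by Riemann sums or by a nearest point argument. Our proof keeps the compactness observation and the nearest point inequality, and drops the first step. Carath\'eodory's theorem comes out as the case of finite $K$.
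\end{remark}

\subsection{Monotonicity and Continuity of the Optimal Cost}

A policy is \emph{diagonal atomic} if $x$ is a function of $\omega$. Let $M$ and $\Lambda$ be the largest values on $[0,1]$ of the latency functions and of their derivatives, respectively.

\begin{theorem}
\label{thm:monotone}
Let Assumption~\ref{ass} hold. Fix one of the following classes of policies: diagonal atomic, $m$-atomic for a given $m$, or unrestricted. Let $J^*(\nu)$ be the optimal value of \eqref{eq:design} over this class. Then, for $0\le\nu_1<\nu_2\le1$ and $\delta=\nu_2-\nu_1$,
\[
0\le J^*(\nu_1)-J^*(\nu_2)\le M\delta+\sqrt{2\Lambda M\delta}.
\]
In particular, $J^*$ is continuous and non-increasing on $[0,1]$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] The last assertion, for diagonal atomic policies, is \cite[Theorem 2]{ZS}. Our lower bound uses a transfer of flow which already appears in that proof. We note that the transfer only takes non-negative combinations of the constraints. This removes the need for a continuous selection of optimizers, a subdivision of $[0,1]$, and a case analysis on signs.
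\item[(ii)] For continuity, \cite{ZS} argues that the feasible set varies continuously because its constraints do. This inference fails in general: the set $\{u\in[0,\nu]:u(1-u)\le0\}$ gains an isolated point at $\nu=1$. We instead add two variational inequalities, a standard method in the sensitivity analysis of traffic equilibria~\cite{DN}. For deterministic games with Lipschitz costs, the exponent $1/2$ appears in \cite{WM}.
\end{enumerate}
\end{remark}

\section{Non-Parallel Networks and Problem Size}
\label{sec:extension}

Consider a network with one origin-destination pair and $n$ routes, each with at most $h$ links, whose link latency functions satisfy Assumption~\ref{ass}. Let $A$ be its link-route incidence matrix. The link latencies are $b_e=\ell_{\omega,e}((Af)_e)$, the route latencies are $c=A^Tb$, and \eqref{eq:feasible}--\eqref{eq:atomic} keep their form.

\begin{proposition}
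\label{prop:network}
For such a network, Theorem~\ref{thm:atomic} holds as stated. Theorem~\ref{thm:monotone} holds with $M$ equal to the largest possible route latency and with $h\Lambda$ in place of $\Lambda$.
\end{proposition}

The extension of Theorem~\ref{thm:atomic}(a) is noted in \cite{ZS}, where monotonicity is stated for parallel networks.

Problem \eqref{eq:atomic} has $n(m+1)+sm$ variables, and Theorem~\ref{thm:atomic}(b) makes this number independent of the degree. For example, with two states, five routes and quartic latency functions, case (a) asks for $252$ atoms and case (b) for $27$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Each of the two theorems of \cite{ZS} follows from a first order condition at a minimizer over a compact set. The function minimized is a squared distance for the atomic reduction, and the Beckmann potential for continuity. We have not determined whether the number of atoms must grow quadratically with $n$, or whether the exponent $1/2$ in Theorem~\ref{thm:monotone} can be improved.

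\appendix

\subsection{Proof of Proposition~\ref{prop:mean}}

We use induction on $d$, the case $d=0$ being trivial. Translate so that $\E Z=0$. The set $S$ of convex combinations of $d+1$ points of $K$ is compact, so it has an element $p$ of least norm. Suppose that $p\neq0$. If the segment from $p$ to a point $z$ lies in $S$, then $|p+t(z-p)|^2$ has non-negative derivative at $t=0$, that is,
\begin{equation}
\label{eq:nearest}
p\cdot z\ge|p|^2.
\end{equation}

Write $p=\sum_k w_kz_k$ as a convex combination of at most $d+1$ points of $K$ with positive weights. Then \eqref{eq:nearest} applies to each $z_k$, and it holds with equality because $\sum_k w_k\,p\cdot z_k=|p|^2$. So $p$ is the mean of a distribution on the points $z_k$, which lie in a hyperplane, an affine copy of $\R^{d-1}$. By the induction hypothesis, $p$ is a convex combination of $d$ of them.

Hence the segment from $p$ to \emph{any} point of $K$ lies in $S$, and \eqref{eq:nearest} gives $p\cdot Z\ge|p|^2$. Taking expectations yields $0\ge|p|^2$, a contradiction. Thus $\E Z=p\in S$. \qed

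\subsection{Proof of Theorem~\ref{thm:atomic}}

Fix a feasible pair. With its $y$ held fixed, let $V$ be the span of the following continuous functions of $(\omega,x)$ on the compact set $X=\Omega\times\simplex(\nu)$:
\[
\mathbf 1\{\omega=\theta\}\ \ (\theta\in\Omega),\qquad
x_i(c_i-c_j)\ \ (i\ne j),\qquad
c_i-c_1\ \ (i\ne1),\qquad
c\cdot f.
\]
Let $N=\dim V$. The list has $s+n^2$ members, so $N\le m$ in case (b). In case (a), every member is, for each $\omega$, a polynomial of degree at most $D+1$ in $x_1,\ldots,x_{n-1}$. Hence $N\le s\binom{D+n}{D+1}\le m$.

The indicators sum to $1$, so $V$ has a basis $1,\phi_1,\ldots,\phi_{N-1}$. Apply Proposition~\ref{prop:mean} to $Z=\phi(\omega,x)$ and $K=\phi(X)\subset\R^{N-1}$. This gives a probability distribution on at most $N$ points of $X$ under which every function in $V$ keeps its mean. The indicators show that its first marginal is $\mu_0$, so it is an $m$-atomic policy. The other functions show that the cost and the left sides of \eqref{eq:feasible} are unchanged.

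Since \eqref{eq:atomic} is a restriction of \eqref{eq:design}, the two optimal values agree. The value is attained because, in the variables $y$, $x^{(k)}$ and $\pi(k|\omega)$, problem \eqref{eq:atomic} has a continuous cost and a compact feasible set, which is non-empty by Remark~\ref{rem:nonempty}. \qed

\subsection{Proof of Proposition~\ref{prop:reroute}}

(i) The columns of $P$ and $Q$ sum to one, so
\[
\ip{c}{f-Px-Qy}=\sum_{i,j}P_{ji}\,\E[x_i(c_i-c_j)]+\sum_{i,j}Q_{ji}\,y_i\,\E[c_i-c_j].
\]
This is non-positive under \eqref{eq:feasible}. For the converse, let one matrix be the identity, and let the other be the identity with column $i$ replaced by $e_j$.

(ii) By compactness, we can choose stochastic $P,Q$ so that $f'=Px+Qy$ minimizes
\[
\Phi(g)=\E\sum_i\int_0^{g_i}\ell_{\omega,i}(u)\,\mathrm du
\]
over the convex set $G=\{\tilde Px+\tilde Qy:\tilde P,\tilde Q\text{ stochastic}\}$. The latency functions are bounded and continuous, so we may differentiate under the expectation. This gives $\ip{c'}{g-f'}\ge0$ for all $g\in G$. The choice $g=x+y$ is the stated inequality. Products of stochastic matrices are stochastic, so $G$ also contains every $\tilde P(Px)+\tilde Q(Qy)$. By (i), the pair $(Px,Qy)$ is feasible. \qed

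\subsection{Proof of Theorem~\ref{thm:monotone}}

Each of the three classes contains the constant policies, so $J^*$ is finite by Remark~\ref{rem:nonempty}. Both constructions below apply a deterministic map to $x$, and so stay in the chosen class.

\subsubsection*{Lower bound}
Let $(x,y)$ be feasible at $\nu_1$, and put $\beta=\delta/(1-\nu_1)\in(0,1]$. The pair $(x+\beta y,(1-\beta)y)$ has participating fraction $\nu_2$, and it has the same $f$, $c$ and cost. Its constraints \eqref{eq:feasible} are non-negative combinations of those of $(x,y)$. Hence $J^*(\nu_2)\le J^*(\nu_1)$.

\subsubsection*{Upper bound}
Let $(x,y)$ be feasible at $\nu_2$, and put $t=\nu_1/\nu_2$. Apply Proposition~\ref{prop:reroute}(ii) to $(tx,\,y+\delta e_1)$. We get a pair $(x',y')=(tPx,\,Q(y+\delta e_1))$ which is feasible at $\nu_1$ and satisfies
\begin{equation}
\label{eq:first}
\ip{c'}{f'}\le\ip{c'}{tx+y+\delta e_1}\le\ip{c'}{f}+M\delta.
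\end{equation}
Next, $Px+Qy\le f'+(1-t)Px$ entrywise, and $(1-t)Px\in\simplex(\delta)$. So Proposition~\ref{prop:reroute}(i), applied to $(x,y)$, gives
\begin{equation}
\label{eq:second}
\ip{c}{f}\le\ip{c}{Px+Qy}\le\ip{c}{f'}+M\delta.
\end{equation}
The latency functions are non-decreasing and $\Lambda$-Lipschitz, so $(c_i'-c_i)^2\le\Lambda(c_i'-c_i)(f_i'-f_i)$. Together with the sum of \eqref{eq:first} and \eqref{eq:second}, this yields
\begin{equation}
\label{eq:latency}
\|c'-c\|^2\le\Lambda\ip{c'-c}{f'-f}\le2\Lambda M\delta.
\end{equation}
By \eqref{eq:first}, the Cauchy--Schwarz inequality and $\|f\|\le1$,
\begin{equation}
\label{eq:cost}
J(x',y')-J(x,y)\le M\delta+\ip{c'-c}{f}\le M\delta+\sqrt{2\Lambda M\delta}.
\end{equation}
Since $J^*(\nu_1)\le J(x',y')$, taking the infimum over $(x,y)$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:network}}

In Proposition~\ref{prop:reroute}, use $\Phi(g)=\E\sum_e\int_0^{(Ag)_e}\ell_{\omega,e}(u)\,\mathrm du$. Its derivative at $f'$ in the direction $g-f'$ is again $\ip{c'}{g-f'}$. The proof of Theorem~\ref{thm:atomic} is unchanged, since each $c_i$ is still continuous in $x$, and is a polynomial of degree at most $D$ in case (a).

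In the proof of Theorem~\ref{thm:monotone}, replace \eqref{eq:latency} by the same estimate on links:
\[
\|b'-b\|^2\le\Lambda\ip{b'-b}{Af'-Af}=\Lambda\ip{c'-c}{f'-f}\le2\Lambda M\delta.
\]
The entries of $Af$ lie in $[0,1]$ and sum to at most $h$, so $\|Af\|^2\le h$. The inner product in \eqref{eq:cost} therefore satisfies $\ip{c'-c}{f}=\ip{b'-b}{Af}\le\sqrt{2h\Lambda M\delta}$. \qed

\end{document}
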